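# Three Coordinates Suffice for Every Class Hierarchy, and Two Do Not: The Convex Calibration Dimension of the Tree-Distance Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical classifier may retreat from a class to one of its ancestors, and it pays the tree distance to the true label. The convex calibration dimension of this loss is the number of real outputs that a consistent convex surrogate must have. The published construction uses $O(h\log n)$ outputs on a tree with $n$ nodes and height $h$. We prove that the worst-case value is exactly three. One explicit piecewise-linear loss works for every tree and has a linear regret bound. It requires two answers and one continuous report, and it leaves all retreating to deployment. Two outputs fail on every sufficiently tall complete binary tree, even for surrogates that are nonsmooth or have no minimizers. The third output is needed only because the loss is symmetric: if a wrong step down the tree costs strictly more than a missed one, the worst-case dimension is exactly two.

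## 1 Introduction

A classifier that cannot name the breed can still say "dog." The tree-distance loss rewards such retreats, and its optimal prediction is the deepest node whose subtree has probability above $1/2$. Ramaswamy, Tewari, and Agarwal (2015) obtained consistent convex surrogates for it by solving one abstention problem at each level of the tree. With their logarithmic abstention surrogate (2018), this takes $O(h\log n)$ outputs.

The least possible number of outputs is the *convex calibration dimension* (Ramaswamy and Agarwal 2016). To our knowledge, it was not known whether this number is bounded over all trees, or whether it ever exceeds two.

We settle both questions. Our construction parallels a design principle of Che, Yuan, Zhao, and Yu (2026). They find that reinforcement learning can collapse when abstention is an action. Their remedy makes the learner always answer and also report its confidence. The correctness term outweighs the score of the report, and abstention is decided only after training. We study a different resource, the dimension of a convex loss.

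**The construction in one identity.** A report $x$ about an answer must be scored against a target that depends on that answer, and this dependence destroys convexity. Suppose the target is $z+f^+-f^-$, with $f^+$ and $f^-$ convex in the answer. Then
$$
|x-(z+f^+-f^-)|+f^++f^-=\max\{x-z+2f^-,\ z-x+2f^+\}. \tag{1}
$$
The right side is jointly convex. The added term $f^++f^-$ does not involve $x$, so the report remains truthful. It does bias the answer, and a heavier correctness term must absorb that bias.

**Contributions.**

1. **Obstruction.** No convex surrogate in the plane is calibrated for tree distance on a tall complete binary tree (Theorem 1).
2. **Construction.** Three coordinates suffice for every finite tree, whatever its height, degrees, and edge lengths (Theorem 2).
3. **Law.** The worst-case dimension is three for symmetric costs and two for every larger error penalty (Corollary 1).

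## 2 Setting

Labels and predictions are nodes of a finite rooted tree. For a non-root node $v$, let $A_v$ consist of $v$ and its descendants, and let $c_v>0$ be the length of the edge above $v$. Sums over $v$ omit the root. For an error penalty $\lambda\ge1$, define
$$
\ell_\lambda(\hat y,y)=\sum_v c_v\big(\lambda\,\mathbf 1\{\hat y\in A_v,\ y\notin A_v\}+\mathbf 1\{\hat y\notin A_v,\ y\in A_v\}\big).
$$
The tree distance is $\ell_1$.

For a label distribution $p$, write $P_v=p(A_v)$ and $t=\lambda/(1+\lambda)$. A prediction $\hat y$ *misplaces* $v$ if $P_v>t$ and $\hat y\notin A_v$, or if $P_v<t$ and $\hat y\in A_v$. The nodes with $P_v>t$ form a chain. The deepest of them, or the root if there are none, misplaces nothing. The excess expected loss is therefore
$$
\operatorname{Reg}_\ell(\hat y,p)=(1+\lambda)\sum_{v\text{ misplaced}}c_v\,|P_v-t|. \tag{2}
$$
Let $\gamma(p)$ be the set of predictions with zero regret.

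**Surrogates.** A surrogate in dimension $d$ consists of a convex set $C\subseteq\mathbb R^d$, convex losses $L_y:C\to[0,\infty)$, and a link $\psi$ from $C$ to the nodes. Put
$$
F_p=\sum_y p_yL_y,\qquad \underline F(p)=\inf_C F_p,\qquad \operatorname{Reg}_L(u,p)=F_p(u)-\underline F(p).
$$
The surrogate is *calibrated* if, for every $p$,
$$
\inf\{F_p(u):\psi(u)\notin\gamma(p)\}>\underline F(p).
$$
The least $d$ that admits a calibrated surrogate is $\operatorname{CCdim}(\ell_\lambda)$.

## 3 Anatomy of the Obstruction

We first exclude the line, then the plane. Complete proofs of all results are in the appendix.

### 3.1 Balanced Distributions Share a Direction

**Proposition 1 (Three leaves exclude the line).** *If the tree has at least three leaves, then $\operatorname{CCdim}(\ell_\lambda)\ge2$ for every $\lambda\ge1$.*

For the rest of this section, let $\lambda=1$ and consider only distributions on leaves. Call a calibrated planar surrogate *regular* if its losses are closed convex functions $\mathbb R^2\to[0,\infty]$ with bounded sublevel sets, and their domains have the same nonempty interior. Lemma A.3 shows that regularity costs only two levels of the tree.

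Let $\Gamma(p)=\arg\min F_p$, and let $\delta_i$ be the point mass at $i$. The *lane* between leaves $i$ and $j$ is the convex set
$$
\Gamma_{ij}=\Gamma\big((\delta_i+\delta_j)/2\big).
$$
A *clade* is the set of leaves in some $A_v$. The lane $\Gamma_{ij}$ *exits* a clade that contains exactly one of $i,j$.

**Lemma 1 (Shared direction).** *Fix a regular surrogate, a clade $A$, a distribution with $p(A)=1/2$, and $u\in\Gamma(p)$. There are subgradients $g_y\in\partial L_y(u)$, for $y\in\operatorname{supp}p$, and a vector $w$ such that*
$$
\sum_y p_yg_y=0,\qquad g_y\cdot w=\begin{cases}+1&y\in A,\\-1&y\notin A.\end{cases} \tag{3}
$$
*Consequently, the lanes that exit $A$ have two properties.*

*(a) Any pairwise intersecting family of them has a common point.*

*(b) Their intersection graph has no induced four-cycle.*

### 3.2 The Plane Is Too Small

**Theorem 1 (Planar obstruction).** *There is a constant $h^\ast$ such that $\operatorname{CCdim}(\ell_1)\ge3$ on every complete binary tree of height at least $h^\ast$.*

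*Proof idea.* A Ramsey theorem gives a subtree in which intersections of lanes depend only on the relative positions of their endpoints. Nonplanarity of $K_{3,3}$ forces one intersection, and Lemma 1 turns it into many. The overlaps must then have interior, so all lanes carry the same slope. It follows that a line separates the lanes leaving two sibling leaves to the left from those leaving them to the right. The decision regions of both siblings reach the same ray of this line, and convexity along that ray contradicts calibration. ∎

## 4 The Report-Level Construction

We place the nodes on the real line. The root has position $z=0$ and scale $s=1$. If $v$ has $k$ children, its $i$-th child $v'$ has
$$
s_{v'}=\frac{s_v}{20k},\qquad z_{v'}=z_v+(20i-1)s_{v'}.
$$
Put $H_v=[z_v,z_v+s_v]$ and $I_v=[z_v-2s_v,z_v+3s_v]$. Induction on depth gives three facts.

- Labels in $A_v$ lie in $H_v$.
- All other labels lie at least $19s_v$ from $H_v$, hence at least $17s_v$ from $I_v$.
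- The intervals $I_v$ are nested along the tree and disjoint for siblings.

Each link below is specified by sets $R_v\subseteq C$ that are likewise nested and disjoint. It returns the deepest $v$ with $u\in R_v$, or the root if there is none. Thus $\psi(u)\in A_v$ exactly when $u\in R_v$. Write $K=\sum_v c_v/s_v$.

### 4.1 One Answer Suffices When Errors Cost More

The learner gives an answer $a\in\mathbb R$ and reports an error radius $r\ge0$.

**Proposition 2 (One answer, one report).** *For $\lambda>1$, let*
$$
L_y(a,r)=\frac{2}{2t-1}|a-z_y|+\big(|a-z_y|-r\big)_++(1-t)r
$$
*and $R_v=\{a\in I_v,\ r\le3s_v\}$. Then $\operatorname{Reg}_\ell(\psi(u),p)\le(1+\lambda)K\operatorname{Reg}_L(u,p)$ for all $u$ and $p$.*

The correctness weight diverges as $\lambda\downarrow1$. By Theorem 1, no other planar design covers the limiting case.

### 4.2 Two Answers Can Share One Report

An interval with more than half of the mass contains the lower or the upper quartile. We therefore require two answers $a\le b$. A single report $x$ indicates which answer to trust, and how far.

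Let $m=(a+b)/2$ and $\rho=(b-a)/2$. For a label at $z=z_y$, the target of the report is
$$
\pi_y=\begin{cases}\min\{2a-z,\ m\}&z<a,\\ z&a\le z\le b,\\ \max\{2b-z,\ m\}&z>b.\end{cases}
$$
A label outside $[a,b]$ is reflected inward, but never past the midpoint. On $C=\{(a,b,x):a\le b\}$, define
$$
L_y(a,b,x)=|x-\pi_y|+6\big(|m-z|-\rho\big)_++\big(|m-z|-2\rho\big)_++4\rho. \tag{4}
$$

**Lemma 2 (Convexity and slopes).** *The loss (4) is convex and piecewise linear.*

*(a) With $m$ and $x$ fixed, its slope in $\rho$ lies in $[-4,4]$. The slope is $4$ where $|m-z|<\rho$, and $-4$ where $|m-z|>2\rho$.*

*(b) When $a$ is lowered with $b$ and $x$ fixed, the loss changes at rate at most $2-4\cdot\mathbf 1\{z<a\}$.*

**Theorem 2 (Three coordinates suffice).** *For any finite tree, take the loss (4) and*
$$
R_v=\{(a,b,x): x\in I_v\text{ and }\{a,b\}\cap I_v\ne\varnothing\}.
$$
*Then, for the tree distance and all $u$ and $p$,*
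$$
\operatorname{Reg}_\ell(\psi(u),p)\le2K\operatorname{Reg}_L(u,p).
$$

*Proof idea.* Convexification moves $a$ and $b$ away from the exact quartiles. The slopes $\pm4$ in Lemma 2(a), however, still balance at exactly half of the mass. Together with Lemma 2(b), this pins one answer to every majority subtree, and the report follows it. If an answer and the report both lie near a minority subtree, then moving the report or widening $[a,b]$ lowers the loss. ∎

Both regret bounds imply calibration. Averaging over features gives the same bounds for excess risks.

**Corollary 1 (Dimension law).** *The maximum of $\operatorname{CCdim}(\ell_\lambda)$ over finite trees is $3$ for $\lambda=1$ and $2$ for $\lambda>1$.*

## 5 Related Work

The closest work is the level-by-level reduction of Ramaswamy, Tewari, and Agarwal (2015). On a star with labels at the leaves, tree distance is twice the abstain loss with cost $1/2$, for which the same authors (2018) use $\lceil\log_2n\rceil$ coordinates. Finocchiaro, Frongillo, and Waggoner (2020) study surrogates that embed each prediction as a point, a restriction we do not impose. Nueve et al. (2024) reduce dimension by giving up calibration on part of the simplex. Zhang (2026a,b) determines the order of the dimension for the $F_1$ and Jaccard losses.

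A similar answer-and-report design appears in Che et al. (2026), whose closest precursor is the composite reward of Damani et al. (2025). We use their report-level framing and none of their analysis of training dynamics. The radius score in Proposition 2 is that of Rockafellar and Uryasev (2000). The correctness part of (4), namely $4(|m-z|-\rho)_++2\rho$, is the interval score for quartiles (Gneiting and Raftery 2007). Identity (1) is a standard device for differences of convex functions (Hartman 1959). The collapse of a robust scale estimate onto a heavy atom is known as exact fit (Rousseeuw and Leroy 1987).

The derivation of (3) is the subgradient argument of Ramaswamy and Agarwal (2016) and Finocchiaro, Frongillo, and Waggoner (2021). Chornomaz, Moran, and Waknine (2025) use topology to bound the dimension of convex reductions. Theorem 1 needs convexity in addition to topology, since every tree can be drawn in the plane.

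## 6 Limitations and Conclusion

**Conditioning.** The constant $K$ grows exponentially with the height. A small number of outputs does not make those outputs easy to fit, and we report no experiments.

**Scope.** The height $h^\ast$ comes from a Ramsey theorem, and we do not estimate it. We do not classify the individual trees for which two coordinates suffice. Penalties $\lambda<1$ and hierarchies with multiple parents are not covered.

**Conclusion.** The number of outputs needed for convex hierarchical classification does not grow with the hierarchy. Two mandatory answers and one report always suffice for tree distance, and on tall binary trees no convex surrogate uses fewer.

## Appendix A. Proof of Proposition 1 and Reduction to Regular Surrogates

The first two lemmas apply to any calibrated surrogate. They also allow infinite losses, with $0\cdot\infty=0$, provided each $\underline F(p)$ is approached at points where all losses are finite. Regular surrogates meet this condition, because a minimizer can be approached along a segment from the common interior.

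**Lemma A.1 (Stability).** *The function $\underline F$ is continuous. If $p_k\to p$ and $\operatorname{Reg}_L(u_k,p_k)\to0$, then $\operatorname{Reg}_L(u_k,p)\to0$, and $\psi(u_k)\in\gamma(p)$ for all large $k$.*

*Proof.* As an infimum of linear functions, $\underline F$ is upper semicontinuous. There are $\varepsilon_k\to0$ with $p\le(1+\varepsilon_k)p_k$ coordinatewise for large $k$. The losses are nonnegative, so $F_p\le(1+\varepsilon_k)F_{p_k}$. Taking infima gives lower semicontinuity. Evaluating at $u_k$ gives the second claim, and calibration gives the third. ∎

**Lemma A.2 (Selection).** *For each $k\ge1$, there is a continuous map $U_k$ on the simplex with $\operatorname{Reg}_L(U_k(p),p)<1/k$ for every $p$.*

*Proof.* For each $p$, choose a point with finite losses and regret below $1/k$. By continuity of $\underline F$, its regret stays below $1/k$ on a neighborhood of $p$. Take a finite subcover and average the chosen points with a subordinate partition of unity. Convexity preserves the bound. ∎

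**Proof of Proposition 1.** Suppose $C\subseteq\mathbb R$, and take leaves $1,2,3$. After relabeling and passing to a subsequence, $U_k(\delta_2)$ lies between $U_k(\delta_1)$ and $U_k(\delta_3)$. By the intermediate value theorem, $U_k(p_k)=U_k(\delta_2)$ for some $p_k\in[\delta_1,\delta_3]$. Pass to a subsequence with $p_k\to p$. Lemma A.1 gives $\gamma(p)\cap\gamma(\delta_2)\neq\varnothing$. But $\gamma(\delta_2)=\{2\}$, and $2\notin\gamma(p)$ because $p$ gives that leaf no mass. ∎

**Lemma A.3 (Reduction).** *If the complete binary tree of height $h+2$ has a calibrated planar surrogate, then the one of height $h$ has a regular surrogate.*

*Proof. Closing the losses.* By Proposition 1, $C$ has an interior point $u_0$. Let $\bar L_y$ be the closure of $L_y$. For $u\in\operatorname{cl}C$, the value $\bar L_y(u)$ is the limit of $L_y$ along $u+(u_0-u)/k$ (Rockafellar 1970, Theorem 7.5). Link $u$ to a node that $\psi$ returns infinitely often along this sequence.

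The same sequence serves all labels, and $\bar L_y\le L_y$ on $C$. Hence $\underline F$ is unchanged and calibration is preserved. Every domain has interior $\operatorname{int}C$.

*Bounding the sublevel sets.* We claim that $\bar L_1+\bar L_2+\bar L_3$ has bounded sublevel sets for any three leaves. Otherwise some sublevel set contains a ray, with direction $e$. Each of the three nonnegative losses is bounded on that ray. Each is therefore nonincreasing in direction $e$ from every point (Rockafellar 1970, Theorem 8.6).

Repeat the proof of Proposition 1 after projecting along $e$. It gives $p_k\in[\delta_1,\delta_3]$ such that $U_k(p_k)-U_k(\delta_2)$ is a multiple of $e$. Of these two points, the one farther along $e$ has regret below $1/k$ for both $p_k$ and $\delta_2$. The same contradiction follows.

*Averaging.* Give each node at depth $h$ the average loss of its four leaves, and truncate the link at depth $h$. The new losses have bounded sublevel sets. Splitting each mass equally among four leaves preserves $P_v$ at depths up to $h$, so (2) shows that the new surrogate is calibrated. ∎

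A regular surrogate has the following properties.

- **(F1)** Each $\Gamma(p)$ is nonempty, compact, and convex. In Lemma A.1, the sequence $u_k$ is bounded and its limit points lie in $\Gamma(p)$. Thus $\Gamma$ is upper semicontinuous with connected values, and the union of $\Gamma(p)$ over a segment of distributions is connected.
- **(F2)** If $p(A)>1/2>q(A)$ for a clade $A$, then $\Gamma(p)\cap\Gamma(q)=\varnothing$, because $\gamma(p)$ and $\gamma(q)$ are disjoint.
- **(F3)** We have $u\in\Gamma(p)$ exactly when $\sum_yp_yg_y=0$ for some $g_y\in\partial L_y(u)$, $y\in\operatorname{supp}p$. This is the sum rule, which applies because the domains share an interior (Rockafellar 1970, Theorem 23.8).

## Appendix B. Proof of the Planar Obstruction

**Proof of Lemma 1.** Take subgradients from (F3). Put $\sigma_y=1$ on $A$ and $\sigma_y=-1$ elsewhere. Suppose a vector $\xi$, supported in $\operatorname{supp}p$, has $\sum_y\xi_yg_y=0$ and $\sigma\cdot\xi\ne0$. For small $\varepsilon$, normalize $p\pm\varepsilon\xi$ to distributions. By (F3), $u$ minimizes both, yet their masses on $A$ lie on opposite sides of $1/2$. This contradicts (F2). So $\sigma$ lies in the row space of the matrix with columns $g_y$, which gives (3).

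Let $\Lambda=u+\mathbb Rw$. Suppose $q(A)=1/2$ and $\operatorname{supp}q\subseteq\operatorname{supp}p$. Then $g_q=\sum_yq_yg_y$ is a subgradient of $F_q$ at $u$ and is orthogonal to $w$. Hence:

> **(W)** The point $u$ minimizes $F_q$ on $\Lambda$. Every $u'\in\Gamma(q)$ satisfies $g_q\cdot(u'-u)\le0$, and the inequality is strict if $u\notin\Gamma(q)$.

Now take a family of lanes that exit $A$, and let $p$ be a mixture of their distributions with positive weights. Their vectors $g_q$ are parallel, because the space is a plane, and their weighted sum is zero. Therefore:

> **(W′)** A lane of the family that misses $u$ lies in an open half-plane bounded by $\Lambda$. Some other lane of the family then lies in the complementary closed half-plane.

Part (a) follows at once. For (b), suppose the lanes $G_1,G_2$ are disjoint, the lanes $G_3,G_4$ are disjoint, and the other four pairs meet. The point $u$ misses one lane from each disjoint pair, say $G_1$ and $G_3$. These meet, so they lie in the same open half-plane. By (W′), one of $G_2,G_4$ avoids that half-plane. But $G_2$ meets $G_3$ and $G_4$ meets $G_1$. ∎

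**Two cited theorems.** Order the leaves from left to right. The *shape* of a set of leaves is the ordered rooted tree that it spans, with nodes of one child suppressed.

- *Tree Ramsey theorem* (a consequence of Milliken 1979; see the Ramsey property of convexly ordered binary branching C-relations in Bodirsky 2015). Fix a finite set of colors and a height $h_0$. For all large $h$, every coloring of the sets of at most four leaves of the complete binary tree of height $h$ admits a leaf set $S$ with two properties. Its shape is the complete binary tree of height $h_0$, and the color of a subset of $S$ depends only on that subset's shape.
- *Van Kampen's theorem* (see Matoušek 2003). Every continuous map from $K_{3,3}$ to the plane identifies two points that lie on vertex-disjoint edges.

**Proof of Theorem 1.** Suppose a planar calibrated surrogate exists. By Lemma A.3, we may assume that it is regular.

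Color each set of at most four leaves, listed in order, by recording which pairs of its lanes intersect and which intersections have interior. Apply the Ramsey theorem with $h_0=7$. From now on, leaves and clades are those of $S$. Each clade of $S$ is the trace of an original clade, so (F2) and Lemma 1 still apply. A clade with two leaves is a *cherry*.

**Step 1: all lanes from a clade $A$ to leaves on its right have a common point $o_A$.**

Choose a clade $\{i_1<\dots<i_4\}$ and leaves $j_1<\dots<j_4$ on its right. We use two arrangements. In the first, the $j$'s lie in one clade disjoint from the $i$'s. In the second, they branch off at four different ancestors of the $i$'s.

Write $G_{\alpha\beta}=\Gamma_{i_\alpha j_\beta}$. In either arrangement, whether $G_{\alpha\beta}$ meets $G_{\alpha'\beta'}$ depends only on the signs of $\alpha-\alpha'$ and $\beta-\beta'$.

The segments $[\delta_{i_\alpha},\delta_{j_\beta}]$ with $\alpha,\beta\le3$ form a copy of $K_{3,3}$ in the simplex. Apply van Kampen's theorem to $U_k$ and pass to a limit using (F1). We obtain $p$ and $q$ on vertex-disjoint edges with $\Gamma(p)\cap\Gamma(q)\ne\varnothing$. Both are midpoints, by (F2) applied to single leaves. So two lanes with distinct rows and distinct columns meet.

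After reversing the numbering of the $j$'s if necessary, $G_{\alpha\beta}$ meets $G_{\alpha'\beta'}$ whenever $\alpha<\alpha'$ and $\beta<\beta'$. In particular, every lane indexed by $\{1,2\}^2$ meets every lane indexed by $\{3,4\}^2$. If two lanes of the first block were disjoint, their translates by $(2,2)$ would be disjoint too, contradicting Lemma 1(b). Hence all lanes of the first block meet pairwise.

Now take any clade $A$. Any two lanes from $A$ to its right have the same pattern as two lanes of the first block in one of the two arrangements. They therefore meet, and Lemma 1(a) gives $o_A$. This includes the case where $A$ is a single leaf.

**Step 2: for $i<j<k$, the set $\Gamma_{ij}\cap\Gamma_{ik}$ has interior.**

Suppose this fails for one of the two shapes of a triple. Choose a clade $A$ of height $5$ and leaves $j<k$ on its right so that $\{i,j,k\}$ has that shape for every $i\in A$. Let $A'$ be a child clade of $A$, and let $A''$ be the left child clade of $A'$.

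The point $o_{A''}$ lies on a lane with both ends in $A'$. The point $o_A$ lies on a lane from $A\setminus A'$ to $j$. By (F2), the two points differ.

Choose three disjoint cherries $\{i_\alpha<i'_\alpha\}$ in $A''$, and put $o_\alpha=o_{\{i_\alpha\}}$. The convex set $\Gamma_{i_\alpha j}\cap\Gamma_{i_\alpha k}$ has no interior and contains $o_A$, $o_{A''}$, and $o_\alpha$. So $o_1,o_2,o_3$ all lie on the line through $o_A$ and $o_{A''}$.

Two of them lie on the same closed ray from $o_A$. Thus, for some $\alpha\ne\beta$,
$$
o_\alpha\in[o_A,o_\beta]\subseteq\Gamma_{i_\beta j}.
$$
But $o_\alpha$ also lies in $\Gamma_{i_\alpha i'_\alpha}$, which contradicts (F2) for that cherry.

The mirror images of Steps 1 and 2 show that $\Gamma_{ik}\cap\Gamma_{jk}$ has interior as well.

**Step 3: all lanes carry the same slope.**

For $i<j$, (F3) gives a vector $g_{ij}$ with $g_{ij}\in\partial L_i$ and $-g_{ij}\in\partial L_j$ at one point of $\Gamma_{ij}$. The sum $L_i+L_j$ is constant on the lane, so both subgradient inequalities are tight throughout it. Hence $L_i$ and $L_j$ are affine on the lane, and these vectors are subgradients at all of its points.

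By Step 2, $g_{ij}=g_{ik}=g_{jk}$ whenever $i<j<k$. So a single vector $g$ satisfies
$$
g\in\partial L_i(u),\quad -g\in\partial L_j(u)\qquad\text{for all }i<j\text{ and }u\in\Gamma_{ij}. \tag{5}
$$

**Step 4: a line separates the left lanes of a cherry from its right lanes.**

Choose leaves, named $1<2<3<4$, such that $\{2,3\}$ is a cherry. Put
$$
D=\Gamma_{12}\cup\Gamma_{13},\qquad D'=\Gamma_{24}\cup\Gamma_{34}.
$$
Suppose $u\in\Gamma_{1\alpha}\cap\Gamma_{\beta4}$ with $\alpha,\beta\in\{2,3\}$. By (5), $u$ minimizes both $L_1+L_4$ and $L_\alpha+L_\beta$, contrary to (F2). So the compact sets $D$ and $D'$ are disjoint.

Let $q=(2\delta_1+\delta_2+\delta_3)/4$ and $q'=(\delta_2+\delta_3+2\delta_4)/4$. By Step 2, the two lanes in $D$ meet, so $\Gamma(q)$ is their intersection. Likewise $\Gamma(q')\subseteq D'$. By connectedness in (F1), some $p$ strictly between $q$ and $q'$ has a minimizer $u\notin D\cup D'$.

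Apply Lemma 1 at this $p$ and $u$, with $A=\{2,3\}$. By (W′), the sets $D$ and $D'$ lie strictly on opposite sides of $\Lambda=u+\mathbb Rw$.

**Step 5: the contradiction.**

For $\alpha\in\{2,3\}$, consider the segment of distributions that put mass $1/2+\varepsilon$ on $\alpha$ and the rest on $\{1,4\}$. For small $\varepsilon>0$, (F1) places the minimizers of its two endpoints on opposite sides of $\Lambda$. By connectedness, some $p^\alpha$ on the segment has a minimizer $u^\alpha=u+\tau_\alpha w$.

By (3),
$$
F_{p^\alpha}(u^\alpha)\ge F_{p^\alpha}(u)+2\varepsilon\tau_\alpha,
$$
so $\tau_\alpha\le0$. Thus $u^2$ and $u^3$ lie on the same ray from $u$. Exchanging their roles if necessary, take a sequence $\varepsilon\downarrow0$ along which $u^2\in[u,u^3]$ and $p^3\to p^\ast$.

By (W), $u$ minimizes $F_{p^\ast}$ on $\Lambda$. Convexity and Lemma A.1 then give
$$
\operatorname{Reg}_L(u^2,p^\ast)\le\operatorname{Reg}_L(u^3,p^\ast)\longrightarrow0.
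$$
Calibration forces $\psi(u^2)\in\gamma(p^\ast)$ eventually. However, $\psi(u^2)=2$, because $p^2$ gives leaf $2$ more than half of the mass. The distribution $p^\ast$ gives that leaf no mass, so $2\notin\gamma(p^\ast)$. ∎

## Appendix C. Proofs for the Construction

By (2), Proposition 2 and Theorem 2 both follow from one claim:
$$
\text{if }\psi(u)\text{ misplaces }v,\text{ then }\operatorname{Reg}_L(u,p)\ge s_v|P_v-t|. \tag{6}
$$
Fix $v$, and write $A,P,s,H,I$ for $A_v,P_v,s_v,H_v,I_v$. In each case we exhibit a feasible move whose *gain*, the decrease in $F_p$, is at least $s|P-t|$.

**Proof of Proposition 2.** Suppose $P>t$ and $u\notin R_v$. If $a$ is farther than $s$ from $H$, move it by $s$ toward $H$. The gain is at least
$$
s\Big(\frac{2(2P-1)}{2t-1}-1\Big)\ge s.
$$
Otherwise $a\in I$, so $r>3s$, and every label in $A$ is within $2s$ of $a$. Lowering $r$ by $s$ gains at least $s\,(P(1-t)-(1-P)t)=s(P-t)$.

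Suppose $P<t$ and $u\in R_v$. Every label outside $A$ is at least $17s$ from $a$. Raising $r$ by $s$ gains at least $s\,((1-P)t-P(1-t))=s(t-P)$. ∎

**Proof of Lemma 2.** Define the convex functions
$$
f^+=2(a-z)_++(z-b-\rho)_+,\qquad f^-=2(z-b)_++(a-\rho-z)_+.
$$
Checking the five ranges of $z$ cut out by $a-\rho,\ a,\ b,\ b+\rho$ gives
$$
\pi_y=z+f^+-f^-,\qquad f^++f^-=2(|m-z|-\rho)_++(|m-z|-2\rho)_+.
$$
By (1),
$$
L_y=\max\{x-z+2f^-,\ z-x+2f^+\}+4(a-z)_++4(z-b)_++2(b-a), \tag{7}
$$
which is convex and piecewise linear.

(a) Where $|m-z|\le\rho$, the loss is $|x-z|+4\rho$. Where $|m-z|\ge2\rho$, it is $|x-m|+7|m-z|-4\rho$. Convexity in $\rho$ bounds the slope in between.

(b) Lowering $a$ raises $\rho$, so neither $f^+$ nor $f^-$ increases. The maximum in (7) therefore does not increase. The remaining terms change at the stated rate. ∎

**Proof of Theorem 2.** Reflecting the line exchanges $a$ with $b$. It preserves the loss, the definition of $R_v$, and the layout facts. We use this symmetry to treat only one of each pair of mirror cases.

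*A majority subtree is missed.* Suppose $P>1/2$ and $u\notin R_v$. Let $J=[z_v-s/4,\ z_v+5s/4]$. There are three cases.

1. **$a$ is left of $J$ and $b$ is right of $J$.** Lower $\rho$ by $s/4$, keeping $m$ and $x$ fixed. All labels in $A$ stay in $[a,b]$. By Lemma 2(a), the gain is at least $s(2P-1)$.
2. **Both answers are on one side of $J$,** say the right. Lower $a$ by $s/4$. All labels in $A$ stay to its left. By Lemma 2(b), the gain is at least $(s/4)(4P-2)=s(P-1/2)$.
3. **One answer is in $J$,** say $a$. Then $a\in I$, so $x\notin I=[z_v-2s,\ z_v+3s]$. For $y\in A$,
$$
z_v-s/4\le a\le\pi_y\le a+|z_y-a|\le z_v+5s/2.
$$
Moving $x$ by $s/2$ toward $H$ lowers the loss of these labels by $s/2$. It raises every other loss by at most $s/2$. The gain is at least $s(P-1/2)$.

*A minority subtree is entered.* Suppose $P<1/2$ and $u\in R_v$, say with $a,x\in I$. Then $|x-a|\le5s$, and every label outside $A$ is at least $17s$ from $I$. There are two cases.

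1. **$x\le m-s/2$.** Every $y\notin A$ has $\pi_y\ge x+s/2$:
   - If $z_y<a$, then $2a-z_y\ge x+12s$ and $m\ge x+s/2$.
   - If $a\le z_y\le b$, then $z_y$ lies to the right of $I$, so $\pi_y\ge x+17s$.
   - If $z_y>b$, then $\pi_y\ge m$.

   Raising $x$ by $s/2$ therefore gains at least $s(1/2-P)$.

2. **$x>m-s/2$.** Then $a\le m<x+s/2$, so $\rho<5.5s$ and $m$ is within $s/2$ of $I$. Every $y\notin A$ satisfies
$$
|m-z_y|\ge16.5s>2(\rho+s).
$$
Raise $\rho$ by $s$, keeping $m$ and $x$ fixed. By Lemma 2(a), the gain is at least $4s(1-2P)$.

This proves (6), and with it the theorem. Corollary 1 follows by combining Theorems 1 and 2 with Propositions 1 and 2. ∎
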